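\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dl}{\langle\!\langle}
\newcommand{\dr}{\rangle\!\rangle}
\begin{document}
\title{A Free Field with an Occam Factor Learns Every Density on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that we estimate a distribution on the real line from $N$
independent samples, using the free field prior of Bialek, Callan and Strong
in infinite volume and integrating over its smoothness scale with weight
$d\ell/\ell$. Which distributions can be learned in this way? We prove that
every density can: the posterior converges to it in $L^1$, almost surely, with
no condition on smoothness, tails or entropy. Point masses break the
mechanism. If the distribution consists of a density plus atoms of total
weight $\alpha$, then for $0<\alpha<1/3$ the scale is pinned at $\ell\sim1/N$
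and the posterior does not concentrate on the density, while for $\alpha>1/3$
the estimate collapses onto the samples.
\end{abstract}
\maketitle

Anyone who draws a histogram has to choose the width of the bins, and the
choice can go wrong in two ways. Wide bins erase real structure, while narrow
bins turn each sample into a peak of its own. Bialek, Callan and Strong (BCS)
proposed that probability theory can make such choices for us \cite{bcs}. They
wrote the unknown density as $Q(x)=e^{-\phi(x)}/\ell$, gave $\phi$ the prior
\begin{equation}
P_\ell[\phi]\propto\exp\left[-\frac{\ell}{2}\int dx\,(\partial_x\phi)^2\right]
\delta\left[1-\frac1\ell\int dx\,e^{-\phi}\right],
\label{prior}
\end{equation}
and integrated over the scale $\ell$ along with the field. In their
semiclassical calculation, with $N$ samples from a density $P(x)$, the
fluctuation determinant acts as an Occam factor. It selects
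$\ell_*\propto N^{1/3}$, with a coefficient fixed by $\int dx\,P^{1/2}$ and
$\int dx\,(\partial_x\ln P)^2$. But on the real line the first integral
diverges for a Cauchy distribution and the second for a Gaussian, and a general
density has no derivative at all. Which distributions does the theory actually
learn? Can the Occam factor be fooled?

One might expect that it can. Likelihood cross-validation, another automatic
rule, can be ruined by the tails of $P$, although rules designed to work for
every density do exist \cite{rules}. Nemenman and Bialek found, numerically and
semiclassically, that $\ell_*$ adapts to rough densities in a box \cite{nb},
but the expansion around the saddle point fails wherever samples are sparse
\cite{sparse}. The published theorems that we know for such priors, including
those on the selection of a scale, assume a bounded interval and some
regularity of $\ln P$ \cite{gp}. They descend from Schwartz's method, which
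requires that the prior come close to $P$ in relative entropy \cite{schwartz}.
Here we use correlation inequalities instead, and need none of these
assumptions.

We must first say what the theory is in infinite volume. In a box $[-L,L]$ with
free ends, Eq.~(\ref{prior}) makes $\ln Q$ a Brownian path, with variance
$1/\ell$ per unit length, shifted so that $Q$ is normalized. We will see that
the posterior at fixed $\ell$ has a limit $\langle\cdots\rangle$ as
$L\to\infty$. The prior correlation functions also have limits, once they are
multiplied by a factor that does not depend on $\ell$:
\begin{equation}
Z=\lim_{L\to\infty}\pi L\,\Gamma(N)\,
\langle Q(x_1)\cdots Q(x_N)\rangle^{(0)}_L .
\label{Z}
\end{equation}
After taking this limit we average over $\ell$ with weight proportional to
$Z\,d\ell/\ell$, and write $\dl\cdots\dr$ for the full posterior. The estimate
$Q_{\rm est}=\dl Q\dr$ has no adjustable parameter, and is indifferent to the
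origin and units of $x$.

Now let $x_1,x_2,\ldots$ be independent samples from a distribution consisting
of atoms of total weight $\alpha$ and a part $P(x)dx$, where $P\geq0$ is any
function with $\int P=1-\alpha$. We prove that the following statements hold
with probability one.

{\it (i) If $\alpha=0$, then for every $B,\epsilon>0$ the posterior probability
of $B/N\leq\ell\leq\epsilon N$ tends to one, and}
\begin{equation}
\lim_{N\to\infty}\int dx\,\dl\,|Q(x)-P(x)|\,\dr=0 .
\label{main}
\end{equation}
{\it In particular $Q_{\rm est}\to P$ in $L^1$.}

{\it (ii) If $0<\alpha<1/3$, there are constants $0<b<B<\infty$ such that the
posterior probability of $b/N\leq\ell\leq B/N$ tends to one. For every set
$\Omega$ with $\int_\Omega P>0$, we have
$\liminf_N\int_\Omega dx\,\dl\,|Q-P|\,\dr>0$.}

{\it (iii) If $\alpha>1/3$, then for all large $N$ the integral over $\ell$
diverges at $\ell=0$. If we cut it off and then remove the cutoff,
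$Q_{\rm est}$ converges weakly to $N^{-1}\sum_i\delta(x-x_i)$.}

Most of the work goes into finding the sign of the slope
$S=\partial\ln Z/\partial\ln\ell$. We express $S$ through a conserved energy
that can only increase when samples are added. We then bound $S$ from above at
large $\ell$ and from below at small $\ell$, and finally show that every scale
in between is good enough.

It is convenient to release the normalization constraint \cite{release}. Let
$W_\ell$ be the measure on paths $h(x)$ with the Brownian increments described
above and Lebesgue measure for the additive constant. We describe the data by a
source $n=\sum_{j=1}^m s_j\delta_{y_j}$, with $y_1<\cdots<y_m$, and call the
intervals between neighboring $y_j$ gaps. The charges $s_j$ are multiplicities,
but we allow any $s_j>0$ and set $N=\sum_js_j$. If we weight $W_\ell$ by
$\exp[\int h\,dn-\int_{-L}^Le^hdx]$ and integrate over the additive constant,
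the total weight is $\Gamma(N)\langle\prod_jQ(y_j)^{s_j}\rangle_L^{(0)}$. The
same integration shows that, in the normalized measure, $Q=e^h/M$ has the
posterior distribution, while $M=\int e^hdx$ is independent of $Q$ and has a
gamma distribution with mean and variance $N$.

Viewing $x$ as time, we have Liouville quantum mechanics, with Hamiltonian
$H=-\partial_h^2/2\ell+e^h$. Shelton and Tsvelik used it to compute the same
correlation functions for a disordered wave function \cite{st}. In terms of
$z=(8\ell e^h)^{1/2}$, the kernel of $e^{-tH}$ obeys \cite{my}
\begin{eqnarray}
p_t(h,h')&=&\frac1{\pi^2}\int_0^\infty d\nu\,\nu\sinh(\pi\nu)
K_{i\nu}(z)K_{i\nu}(z')\,e^{-\nu^2t/8\ell},
\label{kernel}\\
\int dh'\,p_t(h,h')&=&\frac2\pi\int_0^\infty d\nu\,\cosh(\pi\nu/2)
K_{i\nu}(z)\,e^{-\nu^2t/8\ell}.
\label{survive}
\end{eqnarray}
Write $\Psi(h)=K_0(z)$ and recall that $|K_{i\nu}|\leq K_0$. The product of
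Eq.~(\ref{survive}) and $(\pi t/8\ell)^{1/2}$ tends to $\Psi$ as $t\to\infty$,
and is bounded by a multiple of $\Psi$ for $t\geq\ell$. By dominated
convergence the limit $Z(n)$ in Eq.~(\ref{Z}) exists, and on any window
$[x_-,x_+]$ containing the charges the distribution of $h$ converges to
\begin{equation}
\frac{8\ell}{Z(n)}\,\Psi(h(x_-))\,\Psi(h(x_+))
\exp\left[\int h\,dn-\int_{x_-}^{x_+}e^hdx\right]W_\ell(dh).
\label{measure}
\end{equation}
This defines a Markov process $\langle\cdots\rangle_n$ on the whole line,
covariant under translations and reflections. No mass escapes in the limit, and
the statements above about $M$ and $Q$ remain true \cite{mass}. Our basic
objects are
\begin{equation}
u_n(x)=\langle e^{h(x)}\rangle_n=\frac{Z(n+\delta_x)}{Z(n)}
=N\langle Q(x)\rangle_n,\qquad
D_n(x)=\int_{-\infty}^xu_n-n(-\infty,x],
\end{equation}
and we drop the subscript when the source is clear.

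Statement (iii) is already within reach. Rescaling $x$ and shifting $h$ gives
\begin{equation}
Z(\{y_j\};\ell)=\ell^{1-N}Z(\{y_j/\ell\};1).
\label{scale}
\end{equation}
Thus $Z\propto\ell^{1-N}$ as $\ell\to\infty$, while small $\ell$ means long
gaps. At $\ell=1$, Eq.~(\ref{kernel}) shows that
$t^{3/2}p_t(h,h')/\Psi(h)\Psi(h')$ is bounded for $t\geq1$ and tends to a
positive constant. The same holds for $-t^{5/2}\partial_tp_t/\Psi(h)\Psi(h')$,
with $3/2$ times that constant. Since $\int dh\,e^{sh}\Psi^2<\infty$ for $s>0$,
we have
\begin{equation}
Z\sim{\rm const}\times\ell^{\,3(m-1)/2-(N-1)},\qquad
S\to\tfrac32(m-1)-(N-1)\qquad(\ell\to0).
\label{small}
\end{equation}
For $N\geq2$, then, $\int Z\,d\ell/\ell$ converges exactly when
$3(m-1)>2(N-1)$, that is, when fewer than one third of the spacings between the
ordered samples vanish. Otherwise all the weight moves to $\ell=0$ as a cutoff
is removed. Finitely many atoms carry all but an arbitrarily small part of
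$\alpha$, so the atoms supply only $o(N)$ distinct values and $m/N\to1-\alpha$.
Hence the integral eventually converges if $\alpha<1/3$ and diverges if
$\alpha>1/3$. We identify the limiting estimate in the next paragraph.

What happens when we add a sample? The kernel $p_t$ of a killed
one-dimensional diffusion is totally positive, so the values of $h$ at finitely
many points obey the FKG inequality \cite{fkg}. Adding charges multiplies the
measure by an increasing function of these values. Therefore
\begin{equation}
n\leq n'\quad\Longrightarrow\quad
\langle\varphi(h(x))\rangle_n\leq\langle\varphi(h(x))\rangle_{n'}
\quad\mbox{for nondecreasing }\varphi .
\label{mono}
\end{equation}
In particular $u_n$ dominates the profile of each single charge
$s_j\delta_{y_j}$, which has mass $s_j$ and a width proportional to $\ell$.
Since $\int u_n=N$, we get $u_n\to n$ weakly as $\ell\to0$, and this completes
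(iii).

There are two further consequences. First, $\kappa_x=u_{n+\delta_x}-u_n$ is a
probability density, and the covariance of $e^{h(x)}$ and $e^{h(y)}$ is
$u(x)\kappa_x(y)$. Second, for any integrable $p(x)$ both of the functions
$e^h\pm|e^h-p|$ are nondecreasing in $h$. Comparing two sources with their
maximum and integrating over $x$, we find \cite{ct}
\begin{equation}
\int dx\,\langle|e^h-p|\rangle_n\leq
\int dx\,\langle|e^h-p|\rangle_{n'}+\|n-n'\|,
\label{contract}
\end{equation}
where $\|n-n'\|$ is the total charge added or removed.

Next we move a charge $s$, which may be only part of the charge at $y$, from
$y$ to $y+t$. This multiplies the weight by $\exp(\ell\int f'dh)$, where $f$
rises linearly from $0$ to $st/\ell$ on $[y,y+t]$ and is constant on either
side. Shifting $h$ by $f$ (the Cameron--Martin formula) in the box, and then
letting $L\to\infty$, shows that $Z$ is multiplied by
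\begin{equation}
\exp\left[\frac{s^2t}{2\ell}+\int f\,dn\right]
\left\langle\exp\left[-\int dx\,(e^f-1)e^h\right]\right\rangle_n .
\end{equation}
By Jensen's inequality the average lies between $\exp[-N(e^{st/\ell}-1)]$ and
$1$, so $\ln Z$ is Lipschitz in $y$. Its right derivative is given by
\begin{equation}
\ell\,\partial_y\ln Z=s\left[\frac s2+n(y,\infty)-\int_y^\infty u\right]
=s\left[D_n(y)+\frac s2\right].
\label{force}
\end{equation}
Applied to the unit charge at $x$ in $n+\delta_x$, this becomes
\begin{equation}
\ell\,\partial_x\ln u=D+\theta,\qquad
\theta(x)=\int_{-\infty}^x\kappa_x(y)\,dy-\frac12,\qquad|\theta|\leq\frac12 .
\label{eom}
\end{equation}
Without $\theta$ this is the saddle point equation of BCS, integrated once.
Since $|D|\leq N$, the function $u$ cannot fall faster than exponentially at
the rate $(N+1/2)/\ell$. Its integral is $N$, so $u$ vanishes at infinity and
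\begin{equation}
u(x)\leq N^2/\ell\qquad(N\geq1).
\label{sup}
\end{equation}

We can now introduce the energy. For $x$ in a gap of length $g$, let
$\En(x)=-\partial\ln Z/\partial g$, with the other gaps held fixed, and let
$\En=0$ outside $[y_1,y_m]$. Equation~(\ref{scale}) says that
\begin{equation}
S=T-(N-1),\qquad T=\int dx\,\En(x).
\label{ST}
\end{equation}
We can widen a gap by moving all the charges on its left, so
Eq.~(\ref{force}) gives
\begin{equation}
\ell\,\En(x)=\sum_{y_j<x}s_j\left[D(y_j)+s_j/2\right];
\label{energy}
\end{equation}
for $x>y_m$ the sum vanishes by translation invariance. A new charge to the
right of $x$ increases every term, by Eq.~(\ref{mono}). By reflection, a new
charge on the left also increases $\En(x)$. A single charge has $\En=0$, so
always $\En\geq0$. It follows that $T$ increases with $n$, and that
\begin{equation}
T(n)\geq\sum_kT(n_k)
\label{super}
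\end{equation}
if the $n_k$ are the restrictions of $n$ to disjoint intervals. For an empty
source we set $T=u=0$.

Monotonicity also limits what one gap can contribute. Write
$Z=\int dh\,dh'\,a(h)p_g(h,h')a'(h')$, with positive functions $a,a'$, and add
a charge $k$ at each end of the gap. As $k\to\infty$ the normalized measure
$e^{kh}a\Psi\,dh$ moves to $h=+\infty$, where $K_{i\nu}/K_0\to1$, and likewise
for $a'$. By dominated convergence in Eq.~(\ref{kernel}), $\En$ increases to
$-\partial_g\ln\int_0^\infty d\nu\,\nu\sinh(\pi\nu)e^{-\nu^2g/8\ell}$. This
integral is proportional to $g^{-3/2}e^{2\pi^2\ell/g}$ \cite{schwarzian}, so
for every source
\begin{equation}
g\,\En\leq\frac32+\frac{2\pi^2\ell}{g}.
\label{gap}
\end{equation}
A gap longer than $\ell$, however long, contributes less than $22$ to $T$. This
is why heavy tails will do no harm.

For short gaps we need a local expression. Let $M_\pm$ be the integrals of
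$e^h$ to the right and left of $x$, and let $C(x)$ be their covariance. Thus
$C$ is the integral of the symmetric kernel $u(y)\kappa_y(y')$ over $y<x<y'$,
and $\partial_xC=-2\theta u$. We claim that
\begin{equation}
\En=u+\frac{C-D^2}{2\ell}.
\label{local}
\end{equation}
Between charges $\partial_xD=u$, so the right side is constant by
Eq.~(\ref{eom}). It vanishes at $-\infty$, and at $y_j$ it jumps by
$s_j[D(y_j)+s_j/2]/\ell$, in agreement with Eq.~(\ref{energy}).

To bound $C$, let $f$ be the tent of height one and half width $\rho$ centered
at $x$, and put $X=\ell\int f'dh+\int fe^hdx-\int f\,dn$. Integration by parts
along $f$ \cite{dominate} gives $\langle X\rangle=0$,
$\langle X\varphi(h(x))\rangle=\langle\varphi'(h(x))\rangle$, and
\begin{equation}
\langle X^2\rangle=\int dy\,(\ell f'^2+f^2u)\leq
I_\rho(x)\equiv\frac{2\ell}{\rho}+\int_{x-\rho}^{x+\rho}u .
\end{equation}
A constant shift gives the same identity for $\varphi$ with $M-N$ in place of
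$X$, so these two variables have the same conditional mean given $h(x)$. By the
Markov property, $C$ is the covariance of the conditional means of $M_+$ and
$M_-$, and is at most one quarter of the variance of their sum. Also, if
$\varrho$ is the probability density of $h(x)$, the conditional mean of $X$ is
$-\varrho'/\varrho$, and $2\sup\varrho\leq\int|\varrho'|$. With the
Cauchy--Schwarz inequality we obtain
\begin{equation}
C(x)\leq\frac{I_\rho}{4},\qquad
{\rm Var}\,h(x)\geq\frac1{I_\rho},\qquad
\sup\varrho\leq\frac{\sqrt{I_\rho}}{2}.
\label{fisher}
\end{equation}

Can the theory smooth too much? Let $N\geq1$, $d=\sup|D|$, and
$\sigma=\sum_{\rm gaps}\min(g/\ell,1)$. The function $D$ jumps only downward,
and rises at a rate no larger than $N^2/\ell$. So on one side of its extremum
there is an interval of length $d\ell/N^2\leq\ell$ on which
$\int D^2/2\ell\geq d^3/6N^2$. Let $J$ be the union of this interval and the
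gaps no longer than $\ell$, so that $|J|\leq\ell(\sigma+1)$. By
Eq.~(\ref{fisher}), $\int_JC/2\ell\leq|J|/4\rho+\rho N/4\ell$, and we minimize
over $\rho$. There are at most $\sigma$ longer gaps. Using Eq.~(\ref{gap}) for
these and Eq.~(\ref{local}) on $J$, we find
\begin{equation}
S\leq1+22\,\sigma+\frac12\sqrt{N(\sigma+1)}-\frac{d^3}{6N^2}.
\label{upper}
\end{equation}
For any $R$ we have $\sigma\leq2R/\ell+\#\{i:|x_i|>R\}$. Taking $R$ and then
$B$ large, we can make $\sigma/N$ as small as we please for all $\ell\geq B/N$
and all large $N$. So $S$ is negative, and of order $N$, in any such range of
$\ell$ where $d/N$ is bounded below.

If there is an atom, $D$ has a jump of order $N$ and nothing more is needed. In
general, suppose that $\ell\geq\epsilon N$. Choose $R$ so that $(-R,R]$
eventually contains nine tenths of the samples, and let
$\eta=\min(1/10,\epsilon/8R)$. If $d<\eta N$, then $\int_{-R}^Ru\geq0.7N$, and
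for large $N$ Eq.~(\ref{eom}) gives $u(x+2R)\geq e^{-1/2}u(x)$. The total mass
would be at least $0.7(1+e^{-1/2})N>N$, which is impossible. Thus
$d\geq\eta N$. Writing $c$ for positive constants independent of $N$ and
$\ell$, we have, almost surely for large $N$,
\begin{equation}
S\leq-cN\quad\mbox{for all}\quad
\begin{cases}
\ell\geq\epsilon N,&\mbox{with any fixed }\epsilon>0,\\
\ell\geq B/N,&\mbox{with some }B,\mbox{ if }\alpha>0 .
\end{cases}
\label{down}
\end{equation}

Can the theory smooth too little? On the scale $1/N$, samples from any density
look like a Poisson process. The essential fact is that Poisson data favor an
increase of $\ell$, whatever its present value. Set $\ell=1$, let $n$ be a
Poisson process of intensity $\beta>0$ on $[0,A]$, and write $\E$ and
$\mathbf{Cov}$ for averages and covariances over the data. We claim that
\begin{equation}
\liminf_{A\to\infty}\frac{\E T}{A}>\beta .
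\label{poisson}
\end{equation}

To see this we compute $S$ in a second way. Take the window $[0,A]$ in
Eq.~(\ref{measure}) and substitute $h\to h/\sqrt\ell$, which turns $W_\ell$
into $W_1/\sqrt\ell$. Since $\Psi$ is a function of $h+\ln\ell$,
differentiation at $\ell=1$ gives \cite{dominate}
\begin{equation}
S=\frac12+\frac12\left\langle\int_0^Ahe^hdx-\int h\,dn\right\rangle
+\sum_{x=0,A}\left\langle\left(1-\frac{h(x)}2\right)
\frac{\Psi'}{\Psi}(h(x))\right\rangle .
\end{equation}
The function $(1-h/2)\Psi'/\Psi$ is positive for $h>2$ and tends to $-1/2$ as
$h\to-\infty$, so the boundary terms are bounded below by an absolute constant.
Define $w_n(x)=\langle h(x)\rangle_{n+\delta_x}$. Then
$\langle he^h\rangle=uw$, and the Mecke formula \cite{lp} gives
$\E\langle\int h\,dn\rangle=\beta\int_0^A\E w\,dx$. Therefore
\begin{equation}
\E T\geq\beta A+\frac12\int_0^Adx
\left[\mathbf{Cov}(u,w)-(\beta-\E u)\,\E w\right]-{\rm const}.
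\label{harris}
\end{equation}
By Eqs.~(\ref{mono}) and (\ref{sup}) and Jensen's inequality, $w$ lies between
a constant and $2\ln(N+1)$. Thus $u$ and $w$ have all moments.

The second term in the brackets is only an edge effect. If we translate the
Poisson interval by $t\in[0,A'-A]$ and enlarge it to $[0,A']$, we see that
$\E u(x)$ is at most the mean of $u(x+t)$ for the larger process. Integrating
over $t$ gives $(A'-A)\E u(x)\leq\beta A'$, and so $\E u(x)\leq\beta$. Next,
$\int_0^A(\beta-\E u)$ is the mean mass outside $[0,A]$. For $x\geq A$ put
$\mu(x)=\int_x^\infty u=-D(x)$. Equation~(\ref{eom}) gives
$u'\leq(1/2-\mu)u$, which integrates to $\mu(\mu-1)\leq2u$. Hence
$\E\mu(A)\leq1+\sqrt{2\beta}$, and the same holds on the left. Since
$\E w\leq2\ln(\beta A+1)$, this term costs at most $O(\ln A)$.

The first term is nonnegative because $u$ and $w$ both increase with the data,
and we need to show that it stays away from zero. Write
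$\nabla_yF=F(n+\delta_y)-F(n)$. The covariance identity for Poisson processes
\cite{lp} reads
\begin{equation}
\mathbf{Cov}(u(x),w(x))=\beta\int_0^1dt\int_0^Ady\,
\E\left[\nabla_yu_n(x)\,\nabla_yw_{n_t}(x)\right],
\label{cov}
\end{equation}
where $n_t$ is a partly resampled copy of $n$, with the same distribution. Both
factors are nonnegative. Call $n$ typical if $\int_{x-1}^{x+1}u_n\leq8\beta$.
This has probability at least $3/4$, so $n$ and $n_t$ are both typical with
probability at least $1/2$.

For typical $n$ and $0<s\leq2$, the source $n+s\delta_x$ has
$I_1(x)\leq4+8\beta\equiv1/v$. By Eq.~(\ref{fisher}) the function
$\Lambda(s)=\ln Z(n+s\delta_x)$ then has $\Lambda''\geq v$, so that
\begin{equation}
u_{n+\delta_x}(x)\geq e^vu_n(x),\qquad
w_{n+\delta_x}(x)-w_n(x)=\Lambda'(2)-\Lambda'(1)\geq v;
\end{equation}
the first inequality is trivial if $n$ is empty. We now move the added point
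from $x$ to $y$. Put $\Lambda_s(y)=\ln Z(n+s\delta_x+\delta_y)$. Adding a
charge changes $D$ by no more than that charge, so Eq.~(\ref{force}) gives
$|\partial_y(\Lambda_s-\Lambda_{s'})|\leq|s-s'|$. Hence
$\ln u_{n+\delta_y}(x)=\Lambda_1-\Lambda_0$ and
$w_{n+\delta_y}(x)=\partial_s\Lambda_s|_{s=1}$ both have Lipschitz constant one
in $y$. For $|y-x|\leq v/2$, then,
\begin{equation}
\nabla_yw_n(x)\geq v/2,\qquad
\nabla_yu_n(x)\geq(1-e^{-v/2})\,u_{n+\delta_y}(x)
\geq(1-e^{-v/2})\,u_{\delta_y}(x).
\end{equation}
The last factor is a positive continuous function of $y-x$. For $A\geq1$ and
$x\in[0,A]$, Eq.~(\ref{cov}) is therefore bounded below by a positive constant
depending only on $\beta$. With Eq.~(\ref{harris}), this proves
Eq.~(\ref{poisson}).

Superadditivity carries this result over to an arbitrary $P$. Let
$T(n;\lambda)$ denote $T$ at scale $\lambda$; it is unchanged if $n$ and
$\lambda$ are magnified together. By Eq.~(\ref{small}) it extends continuously
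to $\lambda=0$, where it equals $\frac32\max(m-1,0)$. Let $\E_q$ be the average
over a Poisson process of intensity $q$ on $[0,A]$. For $q>0$, the lower limit
of $A^{-1}\E_qT(\,\cdot\,;\lambda_0)$ exceeds $q$ if $\lambda_0>0$, by
Eq.~(\ref{poisson}), and equals $3q/2$ if $\lambda_0=0$. Since $T\geq0$,
Fatou's lemma provides an $A$ for which
\begin{equation}
\int dx\,A^{-1}\E_{P(x)}T(\,\cdot\,;\lambda_0)>1 .
\label{fatou}
\end{equation}
This works for every $\lambda_0\geq0$ if $\alpha=0$, and for $\lambda_0=0$ if
$\frac32(1-\alpha)>1$, that is, if $\alpha<1/3$. By monotone convergence,
Eq.~(\ref{fatou}) remains true with $T$ replaced by
$\Phi=\min[\tau,\inf_{\lambda\in V}T(\,\cdot\,;\lambda)]$, for a large constant
$\tau$ and a small neighborhood $V$ of $\lambda_0$ in $[0,\infty)$.

Now discard the samples that come from atoms, cut the line into bins of length
$A/N$, and let $n_k$ be the contents of bin $k$, magnified by $N$. By
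Eq.~(\ref{super}), $T\geq\sum_k\Phi(n_k)$ whenever $N\ell\in V$. If $k(x)$ is
the bin containing $x$, then
\begin{equation}
\frac1N\,\E\sum_k\Phi(n_k)=\int dx\,A^{-1}\E\,\Phi(n_{k(x)}).
\label{bins}
\end{equation}
At every Lebesgue point of $P$, and hence almost everywhere, the law of
$n_{k(x)}$, translated to $[0,A]$, converges in total variation to the Poisson
law of intensity $P(x)$. By Fatou's lemma again, the lower limit of
Eq.~(\ref{bins}) exceeds one. Changing one sample changes $\sum_k\Phi(n_k)$ by
at most $2\tau$, so almost surely the sum is within $o(N)$ of its mean
\cite{mcd}. Finitely many neighborhoods $V$ cover any $[0,B]$. Thus, almost
surely for large $N$,
\begin{equation}
S\geq cN\quad\mbox{for all}\quad
\begin{cases}
\ell\leq B/N,&\mbox{with any fixed }B,\mbox{ if }\alpha=0,\\
\ell\leq b/N,&\mbox{with some }b>0,\mbox{ if }\alpha<1/3 .
\end{cases}
\label{up}
\end{equation}

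In the range of Eq.~(\ref{up}), doubling $\ell$ multiplies $Z$ by at least
$2^{cN}$, and in the range of Eq.~(\ref{down}), halving $\ell$ does the same.
Each range therefore has posterior probability at most $2^{-cN}$, apart from
its last factor of two. This proves the statements about $\ell$ in (i) and
(ii).

The rest of (ii) follows because the field cannot be sharp when $N\ell\leq B$.
By Eq.~(\ref{fisher}) with $\rho=\ell$, the probability that $h(x)$ lies within
$1/(2\sqrt{I_\ell})$ of $\ln NP(x)$ is at most $1/2$. Hence
$\langle|e^h-NP|\rangle\geq NP/(8\sqrt{I_\ell})$. Since
$\int(I_\ell-2)\,dx=2N\ell\leq2B$, the set where $I_\ell>2+t$ has length at
most $2B/t$, and for a large fixed $t$ it carries less than half of
$\int_\Omega P$. So $\int_\Omega\langle|e^h/N-P|\rangle$ is bounded away from
zero. We may replace $e^h/N$ by $Q$, because
\begin{equation}
\int dx\,\langle|Q-e^h/N|\rangle=\langle|1-M/N|\rangle\leq N^{-1/2}.
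\label{norm}
\end{equation}

It remains to show that for $\alpha=0$ every scale in the window
$B/N\leq\ell\leq\epsilon N$ is adequate. Equation~(\ref{contract}) lets us
edit a small fraction of the data, and we use this freedom to remove both the
roughness of $P$ and the sampling noise. Fix $\delta>0$. Convolving $P$ with
$(\gamma/2)e^{-\gamma|x|}$, for large $\gamma$, gives a positive density
$\tilde P$ with $\int|\tilde P-P|\leq\delta$ and
$|\partial_x\ln\tilde P|\leq\gamma$. Take an integer $k\geq\delta^{-2}$, and
divide the line into $\lceil N/k\rceil$ intervals $G$ with $N\tilde P(G)=k$,
except that the last takes the remainder. The sum $\sum_G|n(G)-NP(G)|$ has mean
at most $(N\lceil N/k\rceil)^{1/2}\leq\delta N+\sqrt N$, and one sample changes
it by at most $2$. Almost surely for large $N$ \cite{mcd}, we can therefore add
or remove at most $3\delta N$ points to obtain a source $\tilde n$ with
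$\tilde n(G)=N\tilde P(G)$ for every $G$. Its cumulative count is everywhere
within $k$ of $N\int_{-\infty}^x\tilde P$, and it does not depend on $\ell$.

Write $\tilde u=u_{\tilde n}$, $r=\ln(\tilde u/N\tilde P)$, and
$Y(x)=\int_{-\infty}^x(\tilde u-N\tilde P)$. Equation~(\ref{eom}) gives
\begin{equation}
|\ell\,\partial_xr-Y|\leq\Delta/2,\qquad\Delta=2k+1+2\gamma\ell .
\end{equation}
The function $Y$ vanishes at $\pm\infty$. If its maximum exceeded $\Delta/2$,
then $r$ would vanish there and increase strictly nearby, so $Y$ would go on
increasing. The minimum is treated in the same way, and $|Y|\leq\Delta/2$.
Thus the pair $(p,q)=(N\tilde P,\tilde u)$ satisfies
\begin{equation}
\ell\,|\partial_x\ln(q/p)|\leq\Delta,\qquad
\left|\int_{x'}^{x''}(q-p)\right|\leq\Delta\quad\mbox{for all }x',x''.
\label{pair}
\end{equation}
By Eq.~(\ref{eom}), so does the pair
$(p,q)=(\tilde u,u_{\tilde n+\delta_x})$, with $\Delta=2$.

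Such a pair must be close wherever $p$ is of order $N$. If
$|\ln(q/p)|\geq2\eta$ at $x$, then $\ln(q/p)$ keeps its sign and has magnitude
at least $\eta$ within a distance $\eta\ell/\Delta$. If also $p\geq cN$ on
$[x-1,x+1]$, Eq.~(\ref{pair}) requires
\begin{equation}
2cN(1-e^{-\eta})\min(1,\eta\ell/\Delta)\leq\Delta .
\end{equation}
This fails when $\Delta/N$ and $\Delta^2/N\ell$ are small. Throughout our
window, for either pair,
\begin{equation}
\frac\Delta N\leq\frac{2k+1}N+2\gamma\epsilon,\qquad
\frac{\Delta^2}{N\ell}\leq\frac{2(2k+1)^2}{B}+8\gamma^2\epsilon .
\end{equation}

Choose $R$ with $\int_{-R}^R\tilde P\geq1-\delta$. Given $\eta$, take $B$
large, $\epsilon$ small, and then $N$ large. The first pair shows that
$\tilde u$ is within a factor $e^{2\eta}$ of $N\tilde P$ on $[-R-1,R+1]$. The
second then shows that on $[-R,R]$
\begin{equation}
\langle e^{2h(x)}\rangle_{\tilde n}/\tilde u(x)^2
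=u_{\tilde n+\delta_x}(x)/\tilde u(x)\leq e^{2\eta}.
\end{equation}
For small enough $\eta$, depending only on $\delta$, these bounds on the mean
and variance give $\langle|e^h-N\tilde P|\rangle_{\tilde n}\leq\delta N\tilde P$
on $[-R,R]$. Outside this interval $\tilde u$ has mass at most $2\delta N$ and
$N\tilde P$ at most $\delta N$, so the integrated error is at most $4\delta N$.
We return to the real data by Eq.~(\ref{contract}), at a cost of $3\delta N$,
and to $P$ at a cost of $\delta N$. With Eq.~(\ref{norm}),
\begin{equation}
\sup_{B/N\leq\ell\leq\epsilon N}\int dx\,\langle|Q-P|\rangle_n
\leq8\delta+N^{-1/2}.
\end{equation}
Other values of $\ell$ have vanishing posterior weight and an error of at most
$2$. Since $\delta$ is arbitrary, this proves Eq.~(\ref{main}).

The weight $d\ell/\ell$ played only a small part in (i). The same proof applies
if we simply choose the $\ell$ that maximizes $Z$. It also applies to any
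positive continuous prior $\Pi(\ell)$ for which $\Pi(2\ell)/\Pi(\ell)$ is
bounded away from zero at small $\ell$, and $\Pi(\ell/2)/\Pi(\ell)$ at large
$\ell$.

Why is the Occam factor so hard to fool? When $\ell$ is much smaller than the
spacing of the data, each distinct value adds $1/2$ to the slope $S$, and each
repetition subtracts $1$; the two balance at $\alpha=1/3$ \cite{ties}. As
$\ell$ grows the push from distinct values weakens, and any positive fraction
of repetitions at atoms eventually stops it. But the push never changes sign at
finite $N\ell$, because it is the covariance of two increasing functions of the
data. Since $T$ is nonnegative and superadditive, the small fraction of samples
that see the singularities or the tails of $P$ cannot overturn it.

We have given no rate of convergence, and no estimator has a rate valid for all
densities \cite{slow}; the law $\ell_*\propto N^{1/3}$ for regular densities is
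a separate question. We have not treated singular continuous distributions, or
the large $N$ behavior at $\alpha=1/3$. Finally, actions with higher
derivatives lack the ferromagnetic structure behind Eq.~(\ref{mono}), and we do
not know whether they too learn every density.

\begin{thebibliography}{99}
\bibitem{mass}
For $a>0$, compute $\langle\exp[-(e^a-1)\int_{-R}^Re^h]\rangle$ by shifting $h$
in Eq.~(\ref{measure}). We get a factor $e^{-aN}$, and each $\Psi(h)$ becomes
$\Psi(h-a)$. Since $|\Psi'|=zK_1(z)/2\leq1/2$, the change in $\Psi$ is bounded,
and by Eq.~(\ref{survive}) it contributes $O(R^{-1/2})$. So $M$ again has a
gamma distribution with mean $N$. On each window the box measures have bounded
densities with respect to Eq.~(\ref{measure}), tending to one. As
$\langle M\rangle=N$ both before and after the limit, the mean mass outside a
large window is uniformly small. Thus $e^h$ converges in law in $L^1$, jointly
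with local observables. This preserves the independence of $M$ and $Q$ and the
shift identities used in the text.
\bibitem{dominate}
On a window of length $A$, let $\omega=\max|h(x)-h(x_-)|$ and
$a=h(x_-)-\omega$. Under $W_\ell$, $a$ has Lebesgue measure and $\omega$ has
Gaussian tails. The weight in Eq.~(\ref{measure}) is at most a polynomial in
$|a|+\omega$ times $\exp(Na-Ae^a+2N\omega)$. Bounds of the same form hold
uniformly under small shifts and dilations of $h$, and after inserting powers
of $h$ and $e^h$. This justifies differentiation under the integral.
\end{thebibliography}

\end{document}
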